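# The Likelihood Ratio Conjecture for Time-Invariant Finite Memory Tests

Claude

*Autonomous unpublished manuscript*

Cover, Freedman, and Hellman conjectured that the best time-invariant $m$-state rule for deciding between two simple hypotheses after $N$ observations is a likelihood ratio rule. In such a rule the next state is nondecreasing in both the present state and the likelihood ratio of the new observation. We decide the conjecture for every $m\ge2$ and $N\ge1$. It holds for all problems exactly when $N=1$, or when $m=2$ and $N\ge3$. In every other case there is a finite-alphabet problem, with suitably chosen priors, for which every likelihood ratio rule, randomized or not, is suboptimal.

For $m\ge6$ and $N\ge3$ we also find the cost of the restriction. The number of states that a likelihood ratio rule needs, in the worst case, to match $m$ unrestricted states lies between $(\lfloor m/3\rfloor-1)(N-2)+2$ and $mN+1$. In particular, for every $N\ge3$ and $K$, there is a four-letter problem with equal priors on which six states attain the Bayes error, while every likelihood ratio rule with fewer than $N$ states errs at least $K$ times as often.

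## 1. INTRODUCTION

Suppose that $X_1,\dots,X_N$ are drawn independently from one of two known distributions. Under the hypothesis $H_h$, which has prior probability $\pi_h$, the distribution is $\mathscr P_h$, $h=0,1$. We call $(\mathscr P_0,\mathscr P_1,\pi_0,\pi_1)$ a *problem* and write $l=d\mathscr P_0/d\mathscr P_1\in[0,\infty]$ for its likelihood ratio.

An $m$-state time-invariant rule starts in a state $T_0\in\{1,\dots,m\}$, moves according to

$$T_n=f(T_{n-1},X_n,Z_n)\in\{1,\dots,m\},\qquad n=1,\dots,N, \tag{1}$$

and announces $d(T_N)\in\{H_0,H_1\}$. The $Z_n$ supply the randomization. They are independent, identically distributed, and independent of the data and the hypothesis. The rule may be designed for the given problem and the given $N$. Randomizing $T_0$ or $d$ only averages the error probabilities of rules with the same $f$, so we take both to be deterministic.

Write $P_N(e)$ for the error probability of a rule, $P^*(m,N)$ for its infimum over $m$-state rules, and $P^*(\infty,N)$ for the Bayes error with unlimited memory.

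DEFINITION. A deterministic transition function $g(i,x)$ is *monotone* if

$$l(x)<l(x')\quad\text{implies}\quad g(i,x)\le g(i,x'), \tag{2a}$$

$$i<i'\quad\text{implies}\quad g(i,x)\le g(i',x). \tag{2b}$$

A rule is a *likelihood ratio rule* if its states can be numbered so that $f(\cdot,\cdot,z)$ is monotone for every $z$. The infimum of $P_N(e)$ over $m$-state likelihood ratio rules is denoted by $P^*_{lr}(m,N)$.

For deterministic rules this is the definition of Cover, Freedman, and Hellman (1976), a paper we refer to as CFH. By taking quantiles, the definition also covers every randomized rule whose next state is stochastically increasing in $i$ and in $l(x)$. It places no condition on $T_0$ or $d$.

CFH conjectured that the optimal time-invariant rule is a likelihood ratio rule. We prove that, for $m\ge2$,

$$P^*_{lr}(m,N)=P^*(m,N)\ \text{ for every problem}\iff N=1,\ \text{ or }\ m=2\text{ and }N\ge3. \tag{3}$$

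The case $N=1$ is immediate, since two states can record the Bayes decision. Section 3 proves the equality for $m=2$, $N\ge3$. Section 4 gives a way of building problems, priors included, on which the equality fails. It is applied in Section 5 to $N=2$, $m\ge2$, and in Section 6 to $N\ge3$, $m\ge3$.

Section 7 measures the size of the failure. Let $M(m,N)$ be the least $M$ such that $P^*_{lr}(M,N)\le P^*(m,N)$ for every problem. The conjecture would give $M(m,N)\le m$. We show instead that

$$(\lfloor m/3\rfloor-1)(N-2)+2\ \le\ M(m,N)\ \le\ mN+1,\qquad m\ge6,\ N\ge3. \tag{4}$$

The upper bound comes from adding a clock to the memory. In the worst case, therefore, likelihood ratio structure costs as many states as a clock does, up to a constant factor.

## 2. HISTORY

Hellman and Cover (1970) solved the time-invariant problem with infinitely many observations. Their nearly optimal machines are counters that move up on the largest likelihood ratios and down on the smallest. Counters were then studied for finite samples of Bernoulli data by Flower and Hellman (1972). Samaniego (1974) proved them optimal among symmetric three-state machines for symmetric Bernoulli problems. Berg, Ordentlich, and Shayevitz (2024) survey the subject.

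For time-varying rules the structure is known. Muise and Boorstyn (1972) and CFH (Theorem 4) showed that some optimal time-varying rule is deterministic and has a monotone transition function at each time. A recent proof appears in Wu, Wang, and Deng (2026, Appendix C). For time-invariant rules with a geometrically distributed number of observations, Wilson (2014) showed that optimal transitions compare posterior beliefs with fixed cutoffs. In her model the remaining horizon has the same distribution at every step, which is not so when $N$ is fixed.

The closest results for time-invariant rules with fixed $N$ concern two states, and are found in Section 6 of CFH. Their Theorem 5 proves the conjecture among rules whose two probabilities of changing state sum to at most one under one of the hypotheses. Their Theorem 6 proves it for sufficiently large $N$ when $\log l$ is unbounded. Freedman (1971), as reported there, proved it when the initial state is chosen by a fair coin and the optimal error is below $1/4$.

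For an arbitrary problem, Theorem 7 of CFH shows that each change of state of an optimal two-state rule is triggered by a one-sided likelihood ratio test. It allows both changes to be triggered on the same side, and the authors pose the exclusion of this possibility as an open problem. We find that such rules give no advantage when $N\ge3$, but can be strictly best when $N=2$. We know of no earlier resolution of this problem or of the general conjecture.

Lemma 1 below is Theorem 5 of CFH, and we use their argument for it. Our lower bounds borrow two ideas from automata theory. One is that two inputs must reach different states if a common continuation separates them (Nerode, 1958). The other is that repeating one input moves an order-preserving automaton in a single direction (see Shyr and Thierrin, 1974). Hellman and Cover (1971) proved an unbounded loss of memory for a different restriction, that of determinism.

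## 3. TWO-STATE RULES WITH THREE OR MORE SAMPLES

A rule with constant $d$ can be replaced by one that moves to a fixed state and stays there. We may therefore assume that $d(1)=H_1$ and $d(2)=H_0$.

A *test* is a measurable function $\phi$ with values in $[0,1]$, and we put $\phi_h=\int\phi\,d\mathscr P_h$. A two-state rule is described by $T_0$ and two tests: $u(x)$ is the probability of moving from state 1 to state 2, and $v(x)$ is the probability of remaining in state 2. With $\mu_h(n)=\Pr(T_n=2\mid H_h)$,

$$\mu_h(n)=u_h\,[1-\mu_h(n-1)]+v_h\,\mu_h(n-1), \tag{5}$$

$$P_N(e)=\pi_0[1-\mu_0(N)]+\pi_1\mu_1(N). \tag{6}$$

A *threshold test* equals 0, a constant, or 1 according as $l(x)$ is below, at, or above some level. A *threshold rule* is one in which $u$ and $v$ are threshold tests and $u\le v$. Every threshold rule is a likelihood ratio rule, as one sees by comparing $u(x)$ or $v(x)$ with a uniform variable $Z_n$.

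Interchanging the names of the hypotheses and of the states replaces $(u,v)$ by $(1-v,1-u)$. This symmetry preserves $u-v$ and the class of threshold rules, and it changes the initial state.

THEOREM 1. *If $N\ge3$, then for every problem and every two-state rule there is a threshold rule whose error probability is no larger. Hence $P^*_{lr}(2,N)=P^*(2,N)$.*

*Remark.* The infimum $P^*(m,N)$ is always attained (CFH, Theorem 2), so some threshold rule is optimal.

We first establish two lemmas.

LEMMA 1. *For any $N$, if $u_0\le v_0$ or $u_1\le v_1$, then some threshold rule is at least as good as the given rule.*

*Proof.* By symmetry assume $u_0\le v_0$. The Neyman–Pearson lemma gives threshold tests $u'\le v'$ with $u'_0=u_0$, $v'_0=v_0$, $u'_1\le u_1$, and $v'_1\le v_1$. Keep the same initial state. Then $\mu'_0(N)=\mu_0(N)$. If $\mu'_1(n-1)\le\mu_1(n-1)$, then, because $u_1'\le v_1'$,

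$$\mu'_1(n)\le u'_1[1-\mu_1(n-1)]+v'_1\mu_1(n-1)\le\mu_1(n).$$

Induction and (6) finish the proof. Q.E.D.

The rules not covered by Lemma 1 tend to alternate between their states. Their analysis involves the polynomials

$$E(w)=\sum_{\substack{0\le j<N\\ j\text{ even}}}w^j,\qquad O(w)=\sum_{\substack{0\le j<N\\ j\text{ odd}}}w^j,\qquad F(w)=E(w)+O(w).$$

LEMMA 2. *Let $N\ge3$ and $0<w_0\le1$. Put*

$$\theta=\frac{E(w_0)}{F(w_0)},\qquad b=1-\frac{1-\theta}{w_0},\qquad \lambda(w)=1-\theta+bw. \tag{7}$$

*Then $0<1-\theta\le b\le\theta$ and $\lambda(w_0)=w_0$. Moreover, for $w_0\le w\le1$,*

$$\theta F(\lambda(w))\le E(w),\qquad (1-\theta)F(\lambda(w))\le O(w). \tag{8}$$

*Proof.* From $0<O(w_0)\le w_0E(w_0)$ we get $0<1-\theta\le w_0\theta$, and so $b\ge1-\theta$. From $w_0\le1$ we get $b\le\theta$. Substitution gives $\lambda(w_0)=w_0$. Since $b\le1$, we have $\lambda(w)\le w$ for $w\ge w_0$.

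The ratio $O/E$ is nondecreasing on $(0,1]$. For even $N$ it equals $w$. For odd $N$ and $w=\exp(-2\tau)$ it equals $\sinh((N-1)\tau)/\sinh((N+1)\tau)$, which decreases in $\tau$ because $x\coth x$ increases in $x>0$. Thus $O/F$ is nondecreasing, and

$$(1-\theta)F(\lambda(w))\le(1-\theta)F(w)\le O(w).$$

This is the second inequality in (8).

For a polynomial $R$ with nonnegative coefficients, let $R^\#(w)=wR'(w)/R(w)$. This is the mean degree of the terms of $R$, each weighted by its value at $w$. It is nondecreasing in $w$, and it cannot decrease when terms of higher degree are appended to $R$. Now $(1+w)E(w)$ is either $F(w)$ or $F(w)+w^N$. Also, since $N\ge3$, the polynomial $E$ begins with $1+w^2$. Therefore

$$F^\#(w)\le E^\#(w)+\frac{w}{1+w},\qquad E^\#(w)\ge\frac{2w^2}{1+w^2}\ge w^2. \tag{9}$$

Comparing coefficients shows that $(1+w+w^2)O(w)\ge wF(w)$. At $w=w_0$ this reads $(1+w_0)(1-\theta)\ge b$. Hence $\rho=(1-\theta)/b$ satisfies $\rho\ge1/(1+w)$ for $w\ge w_0$. Using $\lambda(w)\le w$ and (9), we obtain

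$$w\frac{d}{dw}\log F(\lambda(w))=\frac{w}{\rho+w}F^\#(\lambda(w))\le\frac{wE^\#(w)+\rho w^2}{\rho+w}\le E^\#(w).$$

So $F(\lambda(w))/E(w)$ is nonincreasing on $[w_0,1]$. It equals $1/\theta$ at $w_0$, which proves the first inequality in (8). Q.E.D.

*Proof of Theorem 1.* Let $w_h=u_h-v_h$. By Lemma 1 we may assume $w_0,w_1>0$, and it suffices to find a rule that is at least as good and has $u'_0\le v'_0$. By symmetry we may also assume that $T_0=1$ if $N$ is even and $T_0=2$ if $N$ is odd.

*Case 1: $w_0\ge w_1$.* If $\mu_0(N)\le\mu_1(N)$, then $P_N(e)\ge\min(\pi_0,\pi_1)$, and one of the rules $u'=v'\equiv0$ and $u'=v'\equiv1$ will do. Suppose then that $\mu_0(N)>\mu_1(N)$.

The solution of (5) is $\mu_h(n)=\zeta_h+(\mu_h(0)-\zeta_h)(-w_h)^n$, where $\zeta_h=u_h/(1+w_h)$. Consequently

$$\mu_h(N)=\frac{1-w_h^N}{1+w_h^{N-1}}\,\mu_h(N-1)\qquad(N\text{ even}),$$

$$1-\mu_h(N-1)=\frac{1-w_h^{N-1}}{1+w_h^N}\,[1-\mu_h(N)]\qquad(N\text{ odd}).$$

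Both fractions are nonnegative and nonincreasing in $w_h$. For either parity it follows that $\mu_0(N-1)\ge\mu_1(N-1)$.

Put $t=\mu_1(N-1)$ and $\phi=(1-t)u+tv$. By (5), $\phi_1=\mu_1(N)$ and $\phi_0=u_0-w_0t\ge\mu_0(N)$. The rule $u'=v'=\phi$ is therefore at least as good.

*Case 2: $w_0<w_1$.* Equation (5) can be written in the two forms

$$\mu_h(n)=v_h+w_h[1-\mu_h(n-1)],\qquad 1-\mu_h(n)=1-u_h+w_h\mu_h(n-1).$$

Apply them alternately, starting from $n=N$. Our choice of $T_0$ makes the last remainder vanish, so

$$\mu_h(N)=v_hE(w_h)+(1-u_h)O(w_h). \tag{10}$$

With $\theta$ and $b$ as in (7), define a rule that starts in state 1 and uses

$$u'=\theta v+(1-\theta)(1-u),\qquad v'=(\theta-b)v+(b+\theta-1)u+2(1-\theta). \tag{11}$$

Both are tests, since $u'$ is a convex combination of $v$ and $1-u$, and by Lemma 2 $v'$ is a convex combination of $v$, $u$, and 1. Subtraction gives $v'_h-u'_h=\lambda(w_h)>0$. By (5),

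$$\mu'_h(N)=u'_hF(\lambda(w_h))=v_h\,\theta F(\lambda(w_h))+(1-u_h)(1-\theta)F(\lambda(w_h)).$$

Compare this with (10). Since $\lambda(w_0)=w_0$, we have $\mu'_0(N)=\mu_0(N)$. By (8), $\mu'_1(N)\le\mu_1(N)$. Q.E.D.

The assumption $N\ge3$ entered through the term $w^2$ of $E$. Section 5 shows that it cannot be dropped.

## 4. CONSTRUCTION OF EXAMPLES

From now on the sample space is finite. Its points are called *letters*, and a sequence of $N$ letters is a *word*. The notation $x^t$ stands for $t$ repetitions of the letter $x$. To *accept* a word is to decide $H_0$, and to *reject* it is to decide $H_1$.

Give the letters positive weights $\omega(x)$ and distinct scores $\sigma(x)$, and set

$$\mathscr P_0(x)=\frac{\omega(x)\exp(\sigma(x))}{G_0},\qquad \mathscr P_1(x)=\frac{\omega(x)\exp(-\sigma(x))}{G_1},\qquad \pi_h=CG_h^N, \tag{12}$$

where $G_0$, $G_1$, and $C$ are normalizing constants. Then $l$ orders the letters as $\sigma$ does.

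For a word $\mathbf x$, let $\omega(\mathbf x)$ be the product of its weights and $\sigma(\mathbf x)$ the sum of its scores. We call acceptance *correct* if $\sigma(\mathbf x)>0$, and rejection correct otherwise. This is a Bayes decision. If $p(\mathbf x)$ is the probability that a rule decides incorrectly when given $\mathbf x$, then

$$P_N(e)-P^*(\infty,N)=C\sum_{\mathbf x}\kappa(\mathbf x)p(\mathbf x),\qquad \kappa(\mathbf x)=2\omega(\mathbf x)\sinh|\sigma(\mathbf x)|. \tag{13}$$

Now let $\omega$ and $\sigma$ depend on a small parameter $\epsilon$, in such a way that the order of the letters and the correct decisions do not. Suppose there is a scale $\delta(\epsilon)>0$ such that, for every word, $\kappa(\mathbf x)/\delta$ tends to $\infty$, 1, or 0 as $\epsilon\to0$. We call the word *heavy*, *critical*, or *light* accordingly. A rule is *sound* if $p(\mathbf x)=0$ for all heavy words. Its *loss* is the sum of $p(\mathbf x)$ over the critical words.

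LEMMA 3. *Suppose that some sound $m$-state rule has loss at most $B$, and that every sound $m$-state likelihood ratio rule has loss greater than $B$. Then $P^*(m,N)<P^*_{lr}(m,N)$ for all sufficiently small $\epsilon$.*

*Proof.* A likelihood ratio rule is specified by $T_0$, $d$, and a probability vector on the finite set of monotone functions. These rules form a compact set that does not depend on $\epsilon$, and each $p(\mathbf x)$ is continuous on it. In particular, $P^*_{lr}(m,N)$ is attained.

If the conclusion fails, then along some sequence $\epsilon\to0$ there are likelihood ratio rules at least as good as the given sound rule. By (13) they satisfy $\sum_{\mathbf x}\kappa(\mathbf x)p(\mathbf x)/\delta\le B+o(1)$. Any limit point of these rules is sound and has loss at most $B$, a contradiction. Q.E.D.

## 5. THE TWO-SAMPLE PROBLEM

THEOREM 2. *For every $m\ge2$ there is a problem on $2m-1$ letters with $P^*(m,2)<P^*_{lr}(m,2)$.*

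*Proof.* Let $k=2m-3$. The letters are $0,1,\dots,k$ and $c=k+1$. Put

$$\sigma(0)=-k/2-\epsilon^3,\qquad \sigma(x)=x-k/2\quad(x\ge1).$$

Let $\omega(c)=\epsilon^2$, let all other weights be 1, and take $\delta=2\epsilon^3$.

The critical words are $(0,k)$ and $(k,0)$, and both should be rejected. The other words with sum $k$ are light, as is $(c,c)$. All remaining words are heavy. A heavy word should be accepted if its sum is at least $k+1$, and rejected if its sum is at most $k-1$.

Consider the rule that starts in state $m$, rejects only in state $m$, and has transitions

$$g(m,x)=\lfloor x/2\rfloor+1,\qquad g(i,x)=\begin{cases}i,&2(i-1)+x\ge k,\\ m,&\text{otherwise,}\end{cases}\qquad(i<m). \tag{14}$$

For $x\le k$ it accepts $(x,x')$ exactly when $2\lfloor x/2\rfloor+x'\ge k$. It also accepts $(c,x')$ for all $x'\le k$. Hence it is sound. It rejects $(k,0)$ because $k$ is odd, so its loss is 1.

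By Lemma 3, it suffices to show that a sound likelihood ratio rule accepts both critical words with probability one. Let $s$ be the initial state of such a rule, and let $A(x)$ be the set of states reached from $s$ on the letter $x$ with positive probability.

If $x'\ge x+2$, then $A(x)$ and $A(x')$ are disjoint. Indeed, the second letter $k-1-x$ must cause rejection after $x$ and acceptance after $x'$. The $m$ even letters therefore have disjoint nonempty sets, and (2a) gives

$$A(2j)=\{j+1\},\qquad A(2j+1)\subseteq\{j+1,j+2\}. \tag{15}$$

Call the odd letter $2j+1$ *high* if $A(2j+1)=\{j+2\}$. By disjointness, every odd letter above a high letter is high. Write $s=i+1$. The first letter $2i$ leaves the machine in $s$, so the possible final states for the word $(2i,x)$ are those in $A(x)$.

We first exclude $s=m$, that is, $2i=c$. The words $(c,x)$ with $x\le k$ must be accepted, so states $1,\dots,m-1$ would all accept. The rejected word $(0,0)$ would then always end in state $m$. By (2a) so would $(0,c)$, which must be accepted. This is a contradiction.

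Thus $i\le m-2$, and $z=k-2i$ is an odd letter. The word $(2i,z-1)$ must be rejected and $(2i,z+1)$ accepted. Of the two states allowed for $z$ by (15), the lower therefore rejects and the upper accepts. Hence the last letter $z$, read in state $s$, surely causes acceptance if and only if $z$ is high.

If $2i+1$ is not high, then $s\in A(2i+1)$. Since $(2i+1,z)$ must be accepted, $z$ is then high. So some odd letter is high in any case, and therefore $k$ is high. This means $A(k)=\{m\}=A(c)$. Because $(c,0)$ is surely accepted, so is $(k,0)$.

It remains to consider $(0,k)$. If the letter 1 is not high, then $A(0)\subseteq A(1)$. Since $(1,k)$ is surely accepted, so is $(0,k)$. If the letter 1 is high, then all odd letters are high. In that case $i\ge1$ would give $A(2i-1)=\{s\}$, and the word $(2i-1,z)$, whose sum is $k-1$, would be accepted. Hence $i=0$, and $(0,k)=(2i,z)$ is surely accepted. Q.E.D.

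*Remark.* For $m=2$, the rule (14) starts in the state that decides $H_1$ and leaves it on every observation except the one most favorable to $H_0$. Both of its changes of state are triggered by small likelihood ratios. The proof uses only (2a), and Lemma 3 holds equally for the rules satisfying (2a) alone. So the alternatives left open in Theorem 7 of CFH cannot both be excluded when $N=2$.

## 6. RULES WITH THREE OR MORE STATES

In the next example the heavy words occupy $m-1$ states with a counting task. The remaining state can be used profitably, but its best use is not open to a likelihood ratio rule.

THEOREM 3. *For every $m\ge3$ and $N\ge3$ there is a problem on $m+1$ letters with $P^*(m,N)<P^*_{lr}(m,N)$.*

*Proof.* Let $a=m-1$ and $q=(N-1)a+1$. The letters are $0,1,\dots,a$ and $q$. Put $\sigma(x)=x-(q+\tfrac12)/N$, so that a word should be accepted exactly when its sum exceeds $q$.

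The *deficit* of a letter $x\le a$ is $a-x$. A word without $q$ should be accepted exactly when its total deficit is at most $m-3$. In particular, it should be rejected if it contains a 0 or a 1.

Take

$$\omega(0)=1,\qquad\omega(1)=\epsilon,\qquad\omega(x)=\epsilon^2\ \ (2\le x\le a),\qquad\omega(q)=\epsilon^{2N},$$

and $\delta=2\epsilon^{2N+1}\sinh\frac12$. The heavy words are those without $q$, together with the rearrangements of $q0^{N-1}$, which should be rejected. The critical words are the $N(N-1)$ rearrangements of $q10^{N-2}$, which should be accepted. All other words are light.

We first describe a sound rule. It has accepting states $D_0,\dots,D_{m-3}$ and rejecting states $R_0,R_1$, and it starts in $D_0$.

1. A letter $x\le a$ takes $D_j$ to $D_{j+a-x}$ if that state exists. Otherwise it takes $D_j$ to $R_0$ if $x=0$, and to $R_1$ if $x>0$.
2. A letter $x\le a$ takes $R_0$ to $R_0$ if $x=0$, and to $R_1$ if $x>0$. It leaves $R_1$ fixed.
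3. The letter $q$ takes $R_1$ to $D_0$, and every other state to $R_0$.

This rule is correct on all heavy words, and it accepts the $N-1$ critical words that end in $q$. By Lemma 3, it suffices to show that the acceptance probabilities of the critical words sum to less than $N-1$ for every sound likelihood ratio rule.

Fix such a rule, with initial state $s$, and let $\mathscr G$ be the set of monotone functions it uses with positive probability. A *run* is a sequence $g_1,\dots,g_N$ from $\mathscr G$. Every run is correct on every heavy word. In a fixed run, the state at any time is a nondecreasing function of each letter read.

For all $g,g'\in\mathscr G$, writing $i=g(s,a)$, we have

$$g(s,1)<g(s,2)<\dots<g(s,a),\qquad g'(i,1)<g'(i,2)<\dots<g'(i,a). \tag{16}$$

To see this, let $1\le x<x'\le a$, and continue with the letter $a+1-x$ followed by $a$'s up to length $N$. This continuation causes rejection after the prefixes $x$ and $ax$, and acceptance after $x'$ and $ax'$. There is room for it because $N\ge3$.

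Each chain in (16) contains $m-1$ of the $m$ states. It therefore begins at 1 or 2 and ends at $m-1$ or $m$.

*Case 1: $g^*(s,a)=m$ for some $g^*\in\mathscr G$.* By (16), $g(m,1)\le2$ for all $g\in\mathscr G$. Thus the letters 0 and 1 take every state into $\{1,2\}$. By (2b), $g^*(m,a)=m$, so $a^{N-1}$ can lead to state $m$. Since $a^{N-1}1$ must be rejected, $g(m,1)$ is a rejecting state for every $g\in\mathscr G$.

Consider any run on a word that ends in 0 or 1. Its final state lies between the final state for $0^N$ and the state $g_N(m,1)$. Both of these reject, and both lie in $\{1,2\}$. So the word is rejected. Only the $N-1$ critical words ending in $q$ can ever be accepted.

Suppose that the constant run $g^*,\dots,g^*$ accepts $10^{N-2}q$. It rejects $0^{N-1}q$, so these two words lead to different states at times 1 and 2. This forces $g^*(s,0)=1$, $g^*(s,1)=2$, and $g^*(2,0)=2$. By (2b), $s=1$. But then $0a^{N-1}$ and $a^N$ both end in state $m$ in this run, which contradicts soundness. One of the $N-1$ candidates is thus rejected with positive probability, as required.

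*Case 2: $g(s,a)=m-1$ for all $g\in\mathscr G$.* By (16), $g(s,x)=x$ for $1\le x\le a$. Hence

$$g(i,0)=g(i,1)=1\qquad\text{for all } i\le s,\ g\in\mathscr G. \tag{17}$$

Take a critical word and replace its 1 by a 0, which gives a word that must be rejected. If $s=m$, or if the 1 precedes the $q$, then by (17) the replacement does not alter the sequence of states. We may therefore assume $s\le m-1$ and consider only critical words in which $q$, at position $n$ say, precedes the 1.

In every run, each state $j\le m-1$ is reached at each time $t\ge1$ by the prefix $s^{t-1}j$, which does not contain $q$. From such a state, a nonempty remainder made of 0's and 1's must cause rejection. So the critical word can be accepted only if

$$T_n=T_{n+1}=\dots=T_{N-1}=m. \tag{18}$$

If $g(1,q)<m$ for all $g\in\mathscr G$, then (17) and (18) require $n=1$. Otherwise the prefix $0^{N-2}q$ can lead to state $m$. Since $0^{N-2}q0$ must be rejected, (18) then requires the last letter to be 1. In either event at most $N-1$ critical words can be accepted, and the list of $N-1$ candidates includes $q0^{N-2}1$.

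If a constant run $g,\dots,g$ accepted this word, (18) would give $g(s,q)=g(m,0)=m$, and hence $g(m,1)=m$. The words $q0^{N-2}1$ and $q0^{N-1}$ would end in the same state, contradicting soundness. Again one of the $N-1$ candidates is rejected with positive probability. Q.E.D.

Theorems 1, 2, and 3 together prove (3).

## 7. THE MEMORY COST OF LIKELIHOOD RATIO STRUCTURE

One might hope to repair the conjecture by allowing the likelihood ratio rule a larger number of states that depends only on $m$. The next theorem shows that this is impossible once $m\ge6$.

THEOREM 4. *Let $r\ge1$ and $N\ge3$ be integers, and let $K>1$. There is a problem on $2r+2$ letters, with $\pi_0=\pi_1=\frac12$, such that*

(1) *a deterministic rule with $3r+3$ states attains the Bayes error $P^*(\infty,N)>0$;*

(2) *every likelihood ratio rule with at most $r(N-2)+1$ states has $P_N(e)\ge K\,P^*(\infty,N)$.*

Let $a=2r$ and $q=(N-1)a+1$, and again use the letters $0,1,\dots,a,q$, ordered as integers. Let $\mathscr L$ be the set of words whose sum is at least $q+r$. A word without $q$ belongs to $\mathscr L$ exactly when its total deficit is less than $r$. A word containing $q$ belongs to $\mathscr L$ exactly when its other $N-1$ letters sum to at least $r$.

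LEMMA 4. *Some deterministic rule with $3r+3$ states accepts exactly the words of $\mathscr L$.*

*Proof.* Until $q$ appears, store the pair consisting of the sum and the total deficit, each truncated at $r$. The initial pair is $(0,0)$. A letter $x\le a$ adds $(x,a-x)$, after which both coordinates are truncated. Once a letter has been read, the untruncated coordinates total at least $2r$, so one of the stored coordinates equals $r$. Thus at most $2r+2$ pairs occur, including the initial one.

At the first $q$, discard the deficit. From then on add each new letter to the stored sum, truncating at $r$. This takes $r+1$ further states. Accept if the final state is a pair with deficit below $r$, or a single sum equal to $r$. Q.E.D.

LEMMA 5. *A deterministic rule with a monotone transition function that accepts exactly the words of $\mathscr L$ has at least $r(N-2)+2$ states.*

*Proof.* Let $s$ be the initial state, and write $[\mathbf y]$ for the state reached after the prefix $\mathbf y$. We distinguish two cases by the effect of the middle letter $r$ on $s$.

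Suppose $[r]\ge s$. Monotonicity gives, for $0\le t\le N-1$,

$$[a^t]\le[r\,a^t]\le[(r+1)\,a^t]\le\dots\le[a\,a^t]=[a^{t+1}]. \tag{19}$$

For $t\le N-2$, the $r+1$ states $[x\,a^t]$ with $r\le x\le a$ are distinct. Indeed, given $x<x'$ in this range, continue with the letter $3r-x$ and then with $a$'s. The total deficit is $r$ for the word beginning with $x$, and less than $r$ for the word beginning with $x'$. Hence $[a^{t+1}]\ge[a^t]+r$ for these $t$.

Also $r\,a^{N-1}\notin\mathscr L$ and $a^N\in\mathscr L$, so (19) gives $[a^N]>[a^{N-1}]$. Altogether $[a^N]\ge s+r(N-1)+1$, and there are at least $r(N-1)+2$ states.

Suppose instead $[r]<s$. Now monotonicity gives

$$[0^{t+1}]=[0\,0^t]\le[1\,0^t]\le\dots\le[r\,0^t]\le[0^t]. \tag{20}$$

For $t\le N-3$, the $r+1$ states $[x\,0^t]$ with $0\le x\le r$ are distinct. Given $x<x'$ in this range, continue with the letters $r-1-x$ and $q$, and then with 0's. The word beginning with $x$ is not in $\mathscr L$, and the word beginning with $x'$ is. Hence $[0^{t+1}]\le[0^t]-r$ for these $t$.

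Also $0^{N-1}q\notin\mathscr L$ and $r\,0^{N-2}q\in\mathscr L$, so (20) gives $[0^{N-1}]<[0^{N-2}]$. Altogether $[0^{N-1}]\le s-r(N-2)-1$, and there are at least $r(N-2)+2$ states. Q.E.D.

*Proof of Theorem 4.* Put $\sigma(x)=x-(q+r-\frac12)/N$. Words in $\mathscr L$ have total score at least $\frac12$, and all other words have total score at most $-\frac12$. Let

$$\mathscr P_0(x)=\frac{\exp(\beta_0\sigma(x))}{G},\qquad\mathscr P_1(x)=\frac{\exp(-\beta_1\sigma(x))}{G}. \tag{21}$$

Since $\sigma(0)<0<\sigma(q)$, for every large $G$ there are $\beta_0,\beta_1>0$ that make both of these probability distributions. Moreover $\beta=\min(\beta_0,\beta_1)$ tends to infinity with $G$. The likelihood ratio is increasing in $x$.

Take equal priors and let $C=1/(2G^N)$. For each word, the larger of its two joint probabilities with $H_0$ and $H_1$ is at least $C\exp(\beta/2)$, and the smaller is at most $C\exp(-\beta/2)$. The larger belongs to $H_0$ exactly on $\mathscr L$. So the rule of Lemma 4 is a Bayes rule, which proves (1). With $\nu=2r+2$ the number of letters,

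$$P^*(\infty,N)\le\nu^NC\exp(-\beta/2). \tag{22}$$

Let $M=r(N-2)+1$. A likelihood ratio rule with at most $M$ states uses some monotone function $g$ with probability at least $M^{-M\nu}$ at each step. By Lemma 5, the deterministic rule $(g,d,T_0)$ disagrees with the Bayes rule on some word. With probability at least $M^{-M\nu N}$, independently of the data, $g$ is used at all $N$ steps. Therefore

$$P_N(e)\ge M^{-M\nu N}C\exp(\beta/2). \tag{23}$$

The ratio of the right sides of (23) and (22) tends to infinity with $G$. This proves (2). Q.E.D.

THEOREM 5. *For $m\ge6$ and $N\ge3$, the bounds* (4) *hold. Thus $M(m,N)=\Theta(mN)$ uniformly in this range.*

*Proof.* For the lower bound, apply Theorem 4 with $r=\lfloor m/3\rfloor-1$ and $K=2$.

For the upper bound we use Theorem 4 of CFH. It states that, for every problem, the minimum error over time-varying $m$-state rules is attained by a deterministic rule whose transition functions $g_1,\dots,g_N$ are all monotone. This error is at most $P^*(m,N)$.

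Build a time-invariant rule on the $mN+1$ states $(0,T_0)$ and $(n,i)$, where $1\le n\le N$ and $1\le i\le m$, ordered lexicographically. Start in $(0,T_0)$. On the observation $x$, send $(n,i)$ to $(n+1,g_{n+1}(i,x))$ if $n<N$, and to $(N,m)$ if $n=N$. Decide $d(i)$ in state $(N,i)$. This transition function is monotone, and the rule makes the same decisions as the time-varying one. Q.E.D.

*Remark.* The gaps in Theorems 2–4 do not depend on the likelihood ratio having atoms. Replace each observation $X$ by $(X,V)$, where $V$ is independent of $X$ under each hypothesis. Let $V$ be uniform on $[0,1]$ under $H_1$, and let it have density $1+\eta(2t-1)$ at $t\in[0,1]$ under $H_0$, with $0<\eta<1$. The new likelihood ratio has a continuous distribution, and the rules we constructed keep their error probabilities by ignoring $V$.

Conversely, a likelihood ratio rule for $(X,V)$ becomes a randomized likelihood ratio rule for $X$ when $V$ is replaced by a uniform variable. Its error in the new problem is therefore at least $(1-\eta)^N$ times the old value of $P^*_{lr}$. For small $\eta$, the strict inequalities and the arbitrarily large error ratio persist.

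## 8. SUMMARY

For time-invariant rules with $m\ge2$ states and $N$ observations, likelihood ratio rules are optimal for all problems when $N=1$, and when $m=2$ and $N\ge3$. For every other pair $(m,N)$ there is a problem on which they are not. When $m\ge6$ and $N\ge3$, matching $m$ unrestricted states takes on the order of $mN$ likelihood ratio states in the worst case. Below our lower bound on that number, the error probability can be larger by an arbitrary factor.

The counterexamples use specially constructed distributions. They do not decide whether likelihood ratio rules with $m\ge3$ are optimal for particular families, such as the Gaussian shift problem. The growth of $M(m,N)$ in $N$ for $m=3,4,5$ also remains open.
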